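# Why the Statistical Provability Bound Holds: A Zero–One Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda, Akiyama, and Uezato bound the success probability that a theorem prover loses by acting greedily on action values learned offline. We give a short, self-contained proof of their theorem, including its fast rate under a margin condition. A deterministic verifier makes every optimal action value 0 or 1. The training labels are therefore exact, and a failed run on a provable instance contains a step at which some score is wrong by at least 1/2. Both inequalities of the theorem follow from a union bound over such steps. The only statistical estimate needed comes from drawing one extra sample point. The proof uses no regret recursion, Hoeffding inequality, or packing construction. It also gives the covering constant 2 and shows that the rollout-noise term can be deleted.

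## 1 Introduction

A learned theorem prover scores candidate steps and submits the best one to a verifier. Sonoda et al. (2026a) measure such a prover by its *statistical provability*, the chance that it finishes a randomly drawn problem within a fixed budget. Their main result, Theorem 3.1, compares it with an optimal prover. The loss is at most a weighted sum of score errors, and a margin condition raises these errors to a higher power.

The original proof, which is the only one we know, treats the scores as estimates of arbitrary numbers in $[0,1]$. It passes through six auxiliary results, which control noisy labels, cover the query region, and accumulate small regrets along a run.

In this model, however, a step has no small regret. Either a proof can still be finished in time after the step, or it cannot. That optimal values are 0 or 1 is already recorded by Sonoda et al. (2026a, Proposition 2.2; 2026b), but their proof of the main theorem does not use it. We start from this fact, and most of the analysis becomes unnecessary.

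**Contributions.**

- We prove both parts of the theorem by one argument with three short steps and no imported results (Appendix A.1).
- The same argument removes the noise term and gives an explicit covering constant. It also shows that the learned prover is exactly optimal once all score errors are below 1/2.
- We make explicit a convention on radii that the original proof also uses, and we show that the statement is false without such a convention (Appendix B).

## 2 Proof Search as Zero–One Reachability

**Verifier and policies.** Let $\mathcal X$ be the set of proof states, $\mathcal A$ the set of actions, and $\mathsf G\subseteq\mathcal X$ the set of solved states. The verifier is a map $F:\mathcal X\times\mathcal A\to\mathcal X$. A policy $\pi$ generates a run $X_{s+1}=F(X_s,A_s)$, which is solved at time $T=\inf\{s\ge0:X_s\in\mathsf G\}$. Put

$$
V_t^\pi(x)=\mathbb P_x^\pi(T\le t),\qquad V_t^*=\sup_\pi V_t^\pi,\qquad Q_t^*(x,a)=V_{t-1}^*(F(x,a)).
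$$

For a budget $B$ and a problem distribution $q_0$, write $\mathrm{SP}_B^\pi=\mathbb E_{q_0}V_B^\pi$ and $\mathrm{SP}_B^*=\mathbb E_{q_0}V_B^*$. As in the original paper, policies and value functions are taken to be measurable.

**Optimal values are binary.** If some sequence of at most $t$ actions leads from $x$ to $\mathsf G$, playing it succeeds surely. If none does, every policy fails. Hence

$$
V_t^*(x)=\mathbf 1[\mathsf G\text{ is reachable from }x\text{ in at most }t\text{ steps}],\qquad Q_t^*\in\{0,1\}. \tag{1}
$$

**Notation.** We write $\Pr$ for probability over training. For fixed training data, $\mathbb P$ denotes the law of a run of the learned policy $\hat\pi$ from $X_0\sim q_0$. Set

$$
\mathrm{Gap}=\mathrm{SP}_B^*-\mathrm{SP}_B^{\hat\pi},\qquad w_s=\mathbb P(T\ge s).
$$

Step $s$ leads from $X_{s-1}$ to $X_s$. From now on, whenever $s$ and $t$ occur together, $t=B-s+1$ is the remaining horizon at that step.

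## 3 Offline Learning of Binary Action Values

We work under Assumption 3.1 of Sonoda et al. (2026a).

**Assumption 3.1 (Learning model).** For each $t=1,\dots,B$ there is a compact metric space $\mathcal C_t\subseteq\mathcal X\times\mathcal A$ with the following properties.

1. *Retention.* Call $a$ a candidate at $x$ if $(x,a)\in\mathcal C_t$. At each unsolved state $x$ visited by the learned prover with $t$ steps left, $\hat\pi_t(x)$ maximizes $\widehat Q_t(x,\cdot)$ over the candidates. Some candidate $a_t^*(x)$ maximizes $Q_t^*(x,\cdot)$ over all of $\mathcal A$.
2. *Regularity.* On $\mathcal C_t$, the function $Q_t^*$ is $L_{Q,t}$-Lipschitz. The class $\mathcal H_t$ consists of $L_{H,t}$-Lipschitz functions $\mathcal C_t\to[0,1]$.
3. *Sampling.* The query pairs $Z_{t,1},\dots,Z_{t,N_t}$ are i.i.d. with law $q_t$ on $\mathcal C_t$. For constants $c_t,d_t>0$ and all sufficiently small $r>0$, every ball of radius $r$ in $\mathcal C_t$ has $q_t$-mass at least $c_tr^{d_t}$.
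4. *Labels.* Each $Z_{t,i}$ has $m_t$ conditionally independent labels in $\{0,1\}$, each with conditional mean $Q_t^*(Z_{t,i})$. Their average is $\bar Y_{t,i}$.
5. *Regression.* The estimator $\widehat Q_t$ minimizes $\max_i|h(Z_{t,i})-\bar Y_{t,i}|$ over $h\in\mathcal H_t$.

**Error terms.** Fix $\delta_1,\dots,\delta_B\in(0,1)$, and take $C_{\rm cov}=2$ or any larger constant. Define

$$
L_t=L_{H,t}+L_{Q,t},\qquad p_t=\frac{\log(4N_t/\delta_t)}{N_t},\qquad r_t=\frac{C_{\rm cov}}2\Big(\frac{p_t}{c_t}\Big)^{1/d_t}.
$$

With $\varepsilon_{{\rm app},t}=\inf_{h\in\mathcal H_t}\sup_{\mathcal C_t}|h-Q_t^*|$, put

$$
e_t=\varepsilon_{{\rm app},t}+2L_tr_t,\qquad \varepsilon_t=e_t+2\sqrt{\frac{\log(4N_t/\delta_t)}{2m_t}}.
$$

Thus $\varepsilon_t$ is exactly the error in the original theorem, and $e_t$ is that error without its noise term.

**The meaning of "sufficiently small".** In the theorem, the radii in item 3 are understood to include $r_t$. The original proof needs this too: its Lemma A.2 applies the mass bound at both $r_t/2$ and $r_t$. We use it only at $r_t$.

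**Theorem 3.1 (Sonoda, Akiyama, and Uezato).** *Under Assumption 3.1, with probability at least $1-\sum_t\delta_t$ over the training data,*

$$
\mathrm{Gap}\le 2\sum_{s=1}^B w_s\,\varepsilon_{B-s+1}. \tag{2}
$$

*Let $\Delta_t(x)$ be the difference between the best and second-best values of $Q_t^*(x,\cdot)$ among the candidates. Suppose also that, for some $C_\Delta>0$ and $\beta\ge0$,*

$$
\mathbb P\big(\Delta_t(X_{s-1})\le u\mid T\ge s\big)\le C_\Delta u^\beta \tag{3}
$$

*for all $u\ge0$ and all $s\in\{1,\dots,B\}$ with $w_s>0$. Then, on the same event,*

$$
\mathrm{Gap}\le 2C_\Delta\sum_{s=1}^B w_s\,(2\varepsilon_{B-s+1})^{\beta+1}. \tag{4}
$$

Our proof gives both bounds with $e_t$ in place of $\varepsilon_t$, and gives (4) with $C_\Delta$ in place of $2C_\Delta$.

**Proof ingredients.** First, if the sample leaves a hole of radius $2r_t$, a fresh draw lands far from the sample with probability at least $p_t$. Fresh draws rarely do so, and hence holes are rare. Second, the labels are exact by (1), so in the absence of holes $\widehat Q_t$ is uniformly within $e_t$ of $Q_t^*$. Third, a run that fails on a provable instance must at some step prefer an action of value 0 to one of value 1. This forces $2e_t\ge1$, and a union bound gives

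$$
\mathrm{Gap}\le\sum_{s:\ 2e_t\ge1}\mathbb P\big(T\ge s,\ \Delta_t(X_{s-1})\le1\big). \tag{5}
$$

Both (2) and (4) are immediate from (5). The complete proof is in Appendix A.1.

**Corollary 3.1 (Exact optimality).** *Under Assumption 3.1, suppose that $\varepsilon_{{\rm app},t}<1/2$ for every $t$. Choose $\rho_t>0$ so small that the mass bound holds at $\rho_t$ and $\varepsilon_{{\rm app},t}+2L_t\rho_t<1/2$. Put $\mu_t=c_t\rho_t^{d_t}$. Then, for all $N_t,m_t\ge1$,*

$$
\Pr(\mathrm{Gap}>0)\le\sum_{t=1}^B\mu_t^{-1}\exp(-N_t\mu_t).
$$

The corollary does not need the convention on $r_t$.

## 4 What the Proof Says About the Model

**Repeated rollouts add no information.** All labels at a query pair equal its true value almost surely. A budget of $n_t=N_tm_t$ labels can therefore be spent with $m_t=1$. Up to logarithms, the statistical part of the score error is then of order $n_t^{-1/d_t}$. Balancing coverage against the noise term, as in the original paper, gives $n_t^{-1/(d_t+2)}$.

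**The margin condition matters at one point.** A harmful choice occurs only at a state with candidates of both values, 0 and 1. The proof therefore uses (3) only at $u=1$. The exponent $\beta+1$ needs no analysis of near ties, because only depths with $2e_t\ge1$ contribute to (5).

## 5 Exact and Uninformative Regimes

**Small errors.** If $\varepsilon_t<1/2$ at every depth, the sum in (5) is empty. On the event of the theorem, the learned prover then solves $q_0$-almost every instance that can be solved within the budget.

**Large errors.** If $\varepsilon_t\ge1/2$ for some $t=B-s+1$, then every policy $\pi$ satisfies

$$
\mathrm{SP}_B^*-\mathrm{SP}_B^\pi\le\mathbb P_{q_0}^\pi(T>B)\le2\varepsilon_t\,\mathbb P_{q_0}^\pi(T\ge s).
$$

In this regime (2) holds for any prover, with its own weights $w_s$, however it was trained. What (2) says about learning is thus confined to the first regime, where the gap is zero.

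## 6 Related Work

**Statistical provability.** The model and Theorem 3.1 are due to Sonoda et al. (2026a). We keep their step of extending a bound from the sample to $\mathcal C_t$ by Lipschitz continuity. Their companion paper (2026b) studies imitation learning for flat and hierarchical provers. It mentions the zero–one property as a reason to study the average success of learned provers.

**Greedy policies and margins.** Converting value error into the loss of a greedy policy is classical (Singh and Yee, 1994), as is expressing a loss as a sum of one-step terms (Kakade and Langford, 2002). Farahmand (2011) obtained faster rates from action gaps. Exponential rates under a hard margin, as in Corollary 3.1, are known in classification (Audibert and Tsybakov, 2007) and offline reinforcement learning (Hu et al., 2021). Charging a failed run to a mistaken step is familiar from imitation learning (Ross and Bagnell, 2010).

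**Random coverings.** The usual bound on the covering radius of a sample builds a maximal separated set, bounds its size, and takes a union bound. See Reznikov and Saff (2015, Theorem 2.1); the original proof takes the same route. We instead average the uncovered mass and then enlarge the radius, an idea that goes back at least to Rogers (1957). The averaged quantity is the metric missing mass studied by Berend and Kontorovich (2011) and Maurer (2022).

**Positioning.** We do not claim these individual ideas as new. Our contribution is to combine them with (1), which has the following effect on the six auxiliary results of the original proof.

| Original result | Treatment here |
|---|---|
| Bellman recursion (Proposition A.2) | Replaced by (1) |
| One-step regret (Lemma A.1) | One comparison of two scores |
| Telescoped occupancy bound (Theorem A.1) | A union bound |
| Coverage by packing (Lemma A.2) | One extra sample point |
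| Regression with Hoeffding's inequality (Theorem A.2) | Labels are exact, so no concentration is needed |
| Margin theorem, with a second telescoping (Theorem A.3) | The same union bound, with $u=1$ |

## 7 Conclusion

The statistical provability bound follows from two facts. A large sample leaves no holes, and a greedy prover cannot lose a proof unless some score is wrong by at least 1/2.

**Limitations.** The proof relies on a deterministic verifier and on binary labels whose mean is the optimal value. Both are hypotheses of the theorem. With stochastic transitions, optimal values can be fractional, and the original regret analysis would be the appropriate tool.

**Future work.** Rollouts of an imperfect randomized prover produce labels that are truly noisy. A model built on such labels would be a natural setting for the trade-off between coverage and repetition.

## Impact Statement

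This note simplifies the proof of an existing theorem. It introduces no system or dataset.

## Appendix A: Complete Proofs

### A.1 Proof of the main theorem

In Steps 1 and 2 we fix $t$ and omit it from the notation.

**Step 1: the sample leaves no hole.** Let $U$ be the event that some $z\in\mathcal C$ is farther than $2r$ from every $Z_i$. Draw one more independent point $Z\sim q$, and let $M$ be the event that $Z$ is farther than $r$ from every $Z_i$.

Every $r$-ball has mass at least $cr^d\ge p$. Conditioning on $Z$ therefore gives $\Pr(M)\le(1-p)^N$. Now condition instead on a sample in $U$, with witness $z$. By the triangle inequality, $M$ occurs whenever $Z$ falls in the $r$-ball around $z$, which has probability at least $p$. Hence

$$
p\Pr(U)\le\Pr(M)\le\exp(-Np). \tag{6}
$$

Since $Np=\log(4N/\delta)>1$, we obtain $\Pr(U)\le\delta/(4Np)\le\delta$.

**Step 2: the scores are accurate.** A binary label whose conditional mean is 0 or 1 equals that mean almost surely. So (1) gives $\bar Y_i=Q^*(Z_i)$ for all $i$. Each $h\in\mathcal H$ then has empirical loss at most $\sup_{\mathcal C}|h-Q^*|$, so the minimizer satisfies $|\widehat Q-Q^*|\le\varepsilon_{\rm app}$ at every $Z_i$. The function $\widehat Q-Q^*$ is $L$-Lipschitz, so outside $U$,

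$$
\sup_{\mathcal C}|\widehat Q-Q^*|\le\varepsilon_{\rm app}+2Lr=e. \tag{7}
$$

With probability at least $1-\sum_t\delta_t$, this holds at every depth. Fix such training data.

**Step 3: a lost proof requires a large error.** By (1), $\mathrm{Gap}$ is the probability that $V_B^*(X_0)=1$ but $T>B$. On such a run, the binary sequence

$$
V_B^*(X_0),\ V_{B-1}^*(X_1),\ \dots,\ V_0^*(X_B)
$$

starts at 1 and ends at 0. Take a step $s$ at which it drops, and put $x=X_{s-1}$.

The greedy action $\hat a$ has $Q_t^*(x,\hat a)=V_{t-1}^*(X_s)=0$. The state $x$ is unsolved and has a proof of at most $t$ steps, whose first action has value 1. By retention, some candidate $a^*$ has $Q_t^*(x,a^*)=1$. Both values thus occur among the candidates, so $\Delta_t(x)\le1$ however ties are counted. Moreover, (7) and greediness give

$$
1-e_t\le\widehat Q_t(x,a^*)\le\widehat Q_t(x,\hat a)\le e_t.
$$

Every such run therefore has a step with $T\ge s$, $\Delta_t(X_{s-1})\le1$, and $2e_t\ge1$. A union bound over $s$ proves (5).

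Each term of (5) has $2e_t\ge1$, so it is at most $w_s\le2e_tw_s$. Under (3), taken at $u=1$, it is also at most $C_\Delta w_s\le C_\Delta w_s(2e_t)^{\beta+1}$. Since $e_t\le\varepsilon_t$, summing proves (2) and (4). ∎

### A.2 Proof of the exact-optimality corollary

Inequality (6) uses only that every $r$-ball has mass at least $p$. Apply it, and then Step 2, with $(\rho_t,\mu_t)$ in place of $(r,p)$. Outside an event of probability at most $\sum_t\mu_t^{-1}\exp(-N_t\mu_t)$, the uniform score error is below 1/2 at every depth. Step 3 then gives $\mathrm{Gap}=0$. ∎

## Appendix B: The Range of the Mass Bound

This appendix explains the convention in Section 3 and is not used in the proofs. If the mass bound is required only below a threshold unrelated to $r_t$, then (2) can fail for every choice of $C_{\rm cov}>0$.

Take $B=1$ and a single unsolved initial state $x$ with two actions. Action $a$ fails and action $b$ finishes the proof. Let $\mathcal C_1$ consist of $(x,a)$ and $(x,b)$ at distance 1, and let $q_1$ be uniform. Listing values in this order, we have $Q_1^*=(0,1)$. Choose

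$$
\mathcal H_1=\{(1/5,\,1),\ (1/10,\,0)\},\qquad L_{H,1}=L_{Q,1}=d_1=N_1=1,\qquad\delta_1=1/4.
$$

For any $c_1>0$, the mass bound holds for all $r\le1/(2c_1)$. We may therefore take $c_1$ and $m_1$ so large that

$$
\varepsilon_1=\frac15+\frac{2C_{\rm cov}\log16}{c_1}+2\sqrt{\frac{\log16}{2m_1}}<\frac12.
$$

With probability 1/2, the only query is $(x,a)$. Regression then selects $(1/10,0)$, the prover plays $a$, and $\mathrm{Gap}=1>2\varepsilon_1$. Thus (2) fails with probability $1/2>\delta_1$.
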